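# A Painlevé I point process at the edge of the Dyson–Riccati gas: from the cubic matrix integral to a lower bound on real matrix models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fyodorov and Le Doussal expressed the density of states of the $N$-channel white-noise Schrödinger operator in the $\beta=2$ class through a cubic matrix integral on a complex contour. We determine how far this representation extends to the underlying stationary Dyson–Riccati gas. At every $N$ it gives exactly all joint moments of resolvent traces taken in the upper half-plane. It cannot be improved to a real one-matrix model, even approximately: at each fixed point of the $N^{-4/5}$ critical window, the total-variation distance from the gas to all determinantal processes with Hermitian kernel stays bounded below as $N\to\infty$. The obstruction is a new point process, which we obtain as the local limit of the gas at its $3/2$ edge. Its kernel is built from the Lax pair of the tritronquée solution of Painlevé I. It interpolates between the Airy and sine processes, yet some pairs of its points are positively correlated. Its extreme particle has an $L^{-1/2}$ tail, with amplitude proportional to the edge profile of the integrated density of states.

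---

At a soft edge of a unitary ensemble with a fixed real-analytic confining potential, the density vanishes with one of the exponents $1/2,5/2,9/2,\dots$ [1]. The first gives the Airy process and the Tracy–Widom law [2], and the others lead to higher Painlevé analogues [3]. The exponent $3/2$ is missing from this list, although it is the one that produces Painlevé I and pure two-dimensional gravity [4]. It can be reached on a complex contour [5–7], where the weight is no longer a probability. The familiar positive substitutes insert a wall [8] or use the fermionic ground state of a Fokker–Planck Hamiltonian [9], and they do not reproduce the contour integral exactly.

Allez and Dumaz [10] found a $3/2$ edge at the depinning point of a Dyson gas that flows through a cubic potential and is reinjected at infinity. This gas is also the Riccati dynamics of a disordered wire. Fyodorov and Le Doussal [11] mapped it to free fermions at $\beta=2$. They showed that its stationary state is biorthogonal and that the characteristic function of its trace is a ratio of cubic contour integrals. This gave them a Painlevé I law for the current, which is the integrated density of states (IDOS) of the wire. Fyodorov [12] then obtained the stationary law for $\beta=1,2,4$ and argued, at a physical level of rigour, that holomorphic observables see only the contour integral. To our knowledge, the local statistics of the critical gas have not been determined. It is natural to ask whether the gas is simply a real matrix model with some effective potential.

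Here we compute these statistics for $\beta=2$ and show that the answer is no. The limit is a point process on the real line, governed by the same complex Painlevé transcendent as the contour model. It has a correlation that no Hermitian kernel can produce.

We use units in which the noise strength $T$ of Ref. [11] is $1$, and put $s=-E$. Let $-Y''+WY=EY$, where $W$ is $N\times N$ Hermitian white noise with $\mathbb E\,W_{ij}(x)W_{kl}(x')=2\delta_{il}\delta_{jk}\delta(x-x')$. The Hermitian matrix $Z=Y'Y^{-1}$ obeys

$$Z'=s-Z^2+W. \tag{1}$$

Its eigenvalues $\lambda_j$ perform Dyson Brownian motion in the potential $U(\lambda)=\lambda^3/3-s\lambda$. An eigenvalue that reaches $-\infty$ re-enters at $+\infty$. By *the gas* we mean these eigenvalues in the stationary state.

Let $\Gamma$ consist of the two rays from $-i$ in the directions $e^{-2\pi i/3}$ and $e^{-i\pi/12}$, oriented from left to right. It is a deformation of the outgoing contour of Ref. [11]. Define

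$$(f,g)=\int_\Gamma fg\,e^{-U}\,\mathrm du,\qquad \tau_n(s)=\det\big[(u^j,u^k)\big]_{0\le j,k<n}.$$

Let $\pi_n$ be the monic orthogonal polynomials for this bilinear form. Put $h_n=(\pi_n,\pi_n)$ and $\tilde\pi_n(\mu)=\big(\pi_n,(\mu-\cdot)^{-1}\big)$. We write $\Delta$ for the Vandermonde determinant, and $\langle\cdot\rangle_\Gamma$ for the normalized integral over $\Gamma^N$ with weight $\Delta(u)^2\prod_je^{-U(u_j)}$.

**Theorem 1.** *Let $N\ge1$ and $s\in\mathbb R$. No $\tau_n(s)$ vanishes, Eq. (1) has a unique stationary law, and the gas is determinantal with kernel*

$$K_N(\lambda,\mu)=\frac{\operatorname{Im}R_N(\lambda,\mu)}{\pi(\mu-\lambda)},\qquad 
R_N=\frac{\pi_N(\lambda)\tilde\pi_{N-1}(\mu)-\pi_{N-1}(\lambda)\tilde\pi_N(\mu)}{h_{N-1}}. \tag{2}$$

*For every rational function $f$ bounded in the closed lower half-plane,*

$$\mathbb E\prod_jf(\lambda_j)=\Big\langle\prod_jf(u_j)\Big\rangle_\Gamma . \tag{3}$$

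This is a rigorous form of the finite-$N$ structure found in Refs. [11,12], with the kernel written in a way suited to asymptotics. The function $R_N$ is the usual expression for an averaged ratio of characteristic polynomials [13].

Differentiating (3) in the zeros of $f$ identifies all joint moments of $\operatorname{Tr}(z_i-Z)^{-1}$, $\operatorname{Im}z_i>0$, with those of the contour model. The restriction to one half-plane is necessary. The contour resolvent is analytic across the real axis, whereas the true mean resolvent jumps there.

To describe the critical window, set

$$d=(N/2)^{1/3},\quad \varepsilon=(4/N)^{2/5},\quad s=d^2\Big(3-\frac{\varepsilon^2t}{2}\Big),\quad \lambda_j=-d(1+\varepsilon\xi_j). \tag{4}$$

Then $t=2^{7/5}X$, where $X$ is the scaling variable of Ref. [11]. Particles escape towards $\xi=+\infty$. Let $y(t)$ be the tritronquée solution of $y''=6y^2+t$ with

$$y=(e^{-i\pi}t/6)^{1/2}+O(t^{-2}),\qquad |t|\to\infty,\quad -\pi/5<\arg t<7\pi/5 . \tag{5}$$

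This is the solution $y_1$ of Ref. [7]. It has no poles in this sector or at the origin [14], and hence none on $\mathbb R$. Its Hamiltonian $H=\frac12y'^2-2y^3-ty$ satisfies $H'=-y$, and its Lax equation [15] is

$$\partial_\xi\Psi=\begin{pmatrix}-y'&2\xi^2+2y\xi+2y^2+t\\ 2(\xi-y)&y'\end{pmatrix}\Psi. \tag{6}$$

Let $\psi$ and $\chi$ be the solutions that decay along $\arg\xi=\pi/3$ and $\arg\xi=0$, respectively. Normalize them by $\psi\wedge\chi:=\psi_1\chi_2-\psi_2\chi_1=1$, and define

$$\mathcal K_t(\xi,\eta)=\frac{\operatorname{Im}\big[\psi(\xi)\wedge\chi(\eta)\big]}{\pi(\xi-\eta)}. \tag{7}$$

**Theorem 2.** *Let $t\in\mathbb R$, fixed in (a)–(c).*

*(a) As $N\to\infty$, the points $\xi_j$ converge in distribution to a determinantal process $\mathcal P_t$ on $\mathbb R$ with kernel $\mathcal K_t$.*

*(b) One has $\operatorname{Im}H(t)>0$. As $a\to+\infty$, the density of $\mathcal P_t$ satisfies*

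$$\rho(-a)=\frac2\pi a^{3/2}+O(a^{1/2}),\qquad \rho(a)=\frac{\operatorname{Im}H}{2\pi a^{3/2}}+O(a^{-7/2}). \tag{8}$$

*(c) The variable $\max_j\xi_j$ converges in distribution to the largest point $\xi_{\max}$ of $\mathcal P_t$, which is almost surely finite. As $L\to+\infty$,*

$$\mathbb P(\xi_{\max}>L)=\frac{\operatorname{Im}H(t)}{\pi\sqrt L}+O(L^{-1}). \tag{9}$$

*(d) Put $b=(|t|/6)^{1/2}$. As $t\to-\infty$, the process $(6b)^{2/3}(\mathcal P_t+2b)$ converges to the Airy process. As $t\to+\infty$, the process $\frac2\pi b^{3/2}\,\mathcal P_t$ converges to the sine process of unit density.*

The analogue of the Tracy–Widom law at this edge therefore has no moment of order $1/2$. Since $H'=-y$ and $\operatorname{Im}H(-\infty)=0$ by (5), the amplitude $\operatorname{Im}H/\pi$ equals $2^{3/5}\Phi(X)$, where $\Phi$ is the IDOS profile of Ref. [11]. That profile is thus a single tail coefficient of $\mathcal P_t$.

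We turn to the lower bound. Call a point process *repulsive* if its intensity is locally finite and

$$\mathbb E\sum_{i\ne j}f(\lambda_i)g(\lambda_j)\le\mathbb E\sum_if(\lambda_i)\;\mathbb E\sum_jg(\lambda_j)\qquad\text{for all }f,g\ge0. \tag{10}$$

Every determinantal process with a Hermitian kernel is repulsive. This covers every $\beta=2$ one-matrix model on the real line, with an arbitrary $N$-dependent potential and with or without walls. It also covers free-fermion ground states, including that of the self-adjoint quartic Hamiltonian in Refs. [9,11].

**Theorem 3.** *Fix $t\in\mathbb R$, and let $\rho_2$ be the two-point function of $\mathcal P_t$.*

*(a) The limit $D(\xi)=\lim_{\eta\to+\infty}\big[\rho_2(\xi,\eta)/\rho(\eta)-\rho(\xi)\big]$ exists, and*

$$D(-a)=\frac{\cos\big(\frac85a^{5/2}+2ta^{1/2}\big)}{2\pi a}+O(a^{-3/2}),\qquad a\to+\infty. \tag{11}$$

*(b) The process $\mathcal P_t$ is not a limit in distribution of repulsive processes. Consequently there is $c_t>0$ such that, for all large $N$, the gas at the energy (4) has total-variation distance at least $c_t$ from every repulsive process.*

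The function $D$ is the change in density caused by conditioning on a distant escaping particle. For a Hermitian kernel this change is never positive, but in (11) it takes both signs. The mere presence of a current does not imply the bound. For $N=1$ the gas carries a current and is trivially a real matrix model, and both limits in Theorem 2(d) are repulsive.

In summary, the contour representation of Ref. [11] extends to all resolvent moments in one half-plane and determines the whole edge process. In the critical window, no choice of real potential approximates the gas in total variation. Our results concern the cubic gas at $\beta=2$; we do not prove universality of $\mathcal P_t$ for other potentials.

## End Matter

This part proves the three theorems. The Supplemental Material proves two auxiliary lemmas, derives the finite-$N$ differential system, and establishes Theorem 2(d).

*A. From the contour projection to the stationary kernel.*— Suppose first that $\tau_N(s)\neq0$. Let $\mathcal V$ be the space of polynomials of degree less than $N$. Let $S(\lambda,u)$ be its reproducing kernel for $(\cdot,\cdot)$, so that $\Pi\varphi(\lambda)=(S(\lambda,\cdot),\varphi)$ is the orthogonal projection onto $\mathcal V$. For real $\lambda$ put

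$$Q(\lambda,\mu)=\int_\Gamma\frac{S(\lambda,u)e^{-U(u)}}{\mu-u}\,\mathrm du,\qquad K(\lambda,\mu)=-\frac1\pi\operatorname{Im}Q(\lambda,\mu).$$

For $\operatorname{Im}\mu\ge0$ and $u\in\Gamma$, the distance $|\mu-u|$ is at least a constant times $1+|\mu|$. Expanding $1/(\mu-u)$ therefore gives, in the closed upper half-plane,

$$Q=\sum_{k<N}\lambda^k\mu^{-k-1}+O(|\mu|^{-N-1}).$$

On the real axis it follows that $K=\sum_{k<N}\lambda^kv_k(\mu)$, with real $v_k=O(|\mu|^{-N-1})$.

Let $\mathcal R$ be the space of rational functions that have no real pole and are $O(\lambda^{N-1})$. Then $\mathcal R=\mathcal R_++\mathcal R_-$, where functions in $\mathcal R_+$ have poles only in the upper half-plane and those in $\mathcal R_-$ only in the lower. As an integral operator on $\mathbb R$, $K$ maps $\mathcal R$ to $\mathcal V$. We claim that

$$K\varphi=\Pi\varphi\qquad(\varphi\in\mathcal R_+). \tag{12}$$

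Write $K=(\bar Q-Q)/2\pi i$. Close the contour upwards for $Q$ and downwards for $\bar Q$. This gives

$$K\varphi=-\sum_{\operatorname{Im}\mu>0}\operatorname{Res}(Q\varphi)+\frac1{2\pi i}\oint\sum_{k<N}\lambda^k\mu^{-k-1}\varphi(\mu)\,\mathrm d\mu,$$

where the last integral is over a large circle. For $\varphi=\mu^k$ the result is $\lambda^k$. For $\varphi=(\mu-z)^{-1}$ it is $-Q(\lambda,z)=\Pi\varphi$. Higher poles follow by differentiating in $z$, which proves (12).

We now use the fermionization of Ref. [11]. On symmetric functions of the eigenvalues, the generator of (1) is

$$\mathcal L=\Delta^{-1}\sum_i\partial_i^2\,\Delta+\sum_i(s-\lambda_i^2)\partial_i.$$

Since $\sum_i(s-\lambda_i^2)\partial_i\Delta=-(N-1)\Delta\sum_i\lambda_i$, this equals

$$\mathcal L=\Delta^{-1}\sum_i\ell^{(i)}\Delta,\qquad \ell=e^{U}\partial\,e^{-U}\partial+(N-1)\lambda.$$

The operator $\ell$ preserves $\mathcal R_\pm$ and $\mathcal V$. Its trace on $\mathcal V$ is zero, because $\ell\lambda^k$ contains no $\lambda^k$ term. On $\mathcal R_+$ it is symmetric for $(\cdot,\cdot)$, so it commutes with $\Pi$. Both $K$ and $\ell$ are real, so (12) shows that they commute on all of $\mathcal R$.

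Put $P=\Delta\det[v_k(\lambda_i)]/N!$. For

$$F=\det[\varphi_j(\lambda_i)]/\Delta,\qquad\varphi_j\in\mathcal R, \tag{13}$$

Andréief's identity gives $\int FP=\det(K\varphi_1,\dots,K\varphi_N)$, the determinant being taken in the monomial basis of $\mathcal V$. Hence

$$\int P=1,\qquad \int(\mathcal LF)P=\operatorname{Tr}(\ell|_{\mathcal V})\int FP=0.$$

**Lemma 1.** *Let $P$ be real, symmetric and integrable, with $\int P=1$ and $\int(\mathcal LF)P=0$ for all $F$ of the form (13). Then (1) has a unique stationary law, and $P$ is its eigenvalue density. In particular $P\ge0$.*

Since $\int\lambda^jv_k=\delta_{jk}$, the gas is a biorthogonal ensemble with kernel $K$ [16]. Taking $\varphi_j=f\lambda^{j-1}$ and using (12) gives $\mathbb E\prod f(\lambda_j)=\det[(fu^j,u^k)]/\tau_N$. By Andréief's identity this is (3).

It remains to exclude real zeros of $\tau_N$. This entire function is the Wronskian of $N$ successive derivatives of a nonzero Airy function. These are linearly independent, so its zeros are isolated. Away from them, apply (3) to $f=(1+iqu/m)^{-m}$ with $q>0$, and let $m\to\infty$. Since $|f|\le1$ on $\mathbb R$ and on $\Gamma$, we obtain

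$$|\tau_N(s-iq)|\le|\tau_N(s)|.$$

By continuity this holds for all real $s$. A real zero would thus force $\tau_N$ to vanish on a ray, which is impossible.

The argument applies to every $N$, so all $\pi_n$ exist. The Christoffel–Darboux formula gives $R_N=1+(\lambda-\mu)Q$, and (2) follows. This proves Theorem 1.

*B. The critical limit.*— Section II of the Supplemental Material shows the following. In the variables (4), up to a real factor that cancels in all determinants, $K_N$ has the form (7) with two solutions $\psi_N,\chi_N$ of

$$\Psi'=\begin{pmatrix}-p&B\\C&p\end{pmatrix}\Psi,\qquad \psi_N\wedge\chi_N=1. \tag{14}$$

The entries are

$$B=2\xi^2+2y_N\xi+2y_N^2+t+O(\varepsilon),\qquad C=2(\xi-y_N)\Big(1+\frac{\varepsilon\xi}4\Big)+O(\varepsilon), \tag{15}$$

where the error terms do not depend on $\xi$, and $(y_N,p)\to(y(t),y'(t))$. The solution $\psi_N$ decays along both rays $\arg\xi=\pm\pi/3$. The solution $\chi_N$ decays along $\arg\xi=0$ and $\arg\xi=-2\pi/3$. All coefficients of $\kappa^2:=p^2+BC$ are real, except possibly the constant term.

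We pass to the limit with the following form of the WKB estimate.

**Lemma 2.** *Consider (14), with constant $p$ and polynomials $B,C$ of degree at most two, on a ray $\xi=\varrho e^{i\vartheta}$, $\varrho\ge\varrho_0$, where $C\kappa\ne0$. Put*

$$m_\pm=\frac{-p\pm\kappa}{C},\qquad z=\frac{\Psi_1-m_-\Psi_2}{\Psi_1-m_+\Psi_2}.$$

*Suppose that, for one continuous choice of the root $\kappa$,*

$$\operatorname{Re}(e^{i\vartheta}\kappa)\ge c|\kappa|,\qquad |m_+'|+|m_-'|\le\delta(\varrho)\,|\kappa|\,|m_+-m_-|,$$

*where $0<c\le1$ and $\delta$ is smooth and nonincreasing, with $0<\delta\le c^2/10$. Then:*

*(i) Up to a factor, exactly one solution decays along the ray. It is the only one with $|z|\le2\delta/c$ throughout.*

*(ii) If $|1/z|\le2\delta/c$ at one point, the same holds at all later points.*

*(iii) If a sequence of systems and its coefficientwise limit satisfy the hypotheses with the same ray, $c$ and $\delta$, then the decaying solutions, suitably normalized, converge locally uniformly in $\mathbb C$.*

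To check the hypotheses for (15), put $g=1+\varepsilon\xi/4$. For $|\arg\xi|\le3\pi/4$ we have $|g|\ge2^{-1/2}$ and $g'/g=O(1/\xi)$. Up to the sign of the root, and uniformly in large $N$,

$$\kappa=2\xi^{3/2}g^{1/2}\big(1+O(\xi^{-1})\big),\qquad m_\pm=\pm(\xi/g)^{1/2}\big(1+O(\xi^{-1})\big).$$

By Cauchy's estimate we may take $\delta$ to be a constant multiple of $\varrho^{-5/2}$. On each of the four rays above, $\arg(\xi^{5/2}g^{1/2})$ lies between $5\vartheta/2$ and $3\vartheta$. It is therefore within $\pi/3$ of $3\vartheta\in\pi\mathbb Z$, and we may take $c=1/3$ once $\varrho_0$ is large. All of this also holds at $\varepsilon=0$.

By (iii), the lines spanned by $\psi_N$ and $\chi_N$ converge to those spanned by $\psi$ and $\chi$. Each limit still decays along both of its rays.

We recall the standard asymptotics of (6); see Refs. [15,17] and Eqs. (2.13) and (2.21) of Ref. [7]. Put $\theta=\frac45\xi^{5/2}+t\xi^{1/2}$ and

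$$\mathcal E_\pm=\frac1{\sqrt2}\begin{pmatrix}\pm\xi^{1/4}\\ \xi^{-1/4}\end{pmatrix}e^{\pm(\theta-H\xi^{-1/2})}.$$

For each integer $k$ there is a solution $\Psi_k$ which, in the sector $|\arg\xi-2\pi k/5|<3\pi/5$, satisfies $\Psi_k\simeq\mathcal E_+$ for odd $k$ and $\Psi_k\simeq\mathcal E_-$ for even $k$. Here $\simeq$ means equality of each component up to a factor $1+O(1/\xi)$. This factor has a full asymptotic series in $\xi^{-1/2}$, uniformly in closed subsectors.

The decay properties make $\Psi_1$ proportional to $\Psi_{-1}$, and $\Psi_0$ proportional to $\Psi_{-2}$. The sectors overlap, so both constants equal one. We may therefore fix

$$\psi=\Psi_1=\Psi_{-1},\qquad\chi=\Psi_0=\Psi_{-2},\qquad\psi\wedge\chi=1. \tag{16}$$

These relations express the known vanishing of two Stokes multipliers of the tritronquée [15].

The limiting lines are distinct, so $\psi_N(\xi)\wedge\chi_N(\eta)$ converges to $\psi(\xi)\wedge\chi(\eta)$ locally uniformly in $\mathbb C^2$. These functions equal $1$ on the diagonal, so the kernels converge locally uniformly too. Hadamard's inequality bounds the $k$-point functions on compact sets by $M^kk^{k/2}$. Convergence in distribution follows, proving Theorem 2(a).

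*C. Density and correlations.*— On the positive axis $\psi\simeq\mathcal E_+$, so $1/z_\psi\to0$. Choose a large $\xi_1$ at which $|1/z_\psi|<c/5$. The same inequality holds for $\psi_N$ when $N$ is large. Enlarge $\delta$ by a constant factor so that $\delta(\xi_1)=c^2/10$. Parts (i) and (ii) of Lemma 2 then give

$$q:=z_{\chi_N}/z_{\psi_N}=O(\xi^{-5}),\qquad |q|\le c^2/25,$$

for $\xi\ge\xi_1$, uniformly in large $N$.

Expand both solutions in the eigenvectors $(m_\pm,1)$ of the matrix in (14). The rescaled density is

$$\rho_N=\frac1\pi\operatorname{Im}(\psi_N'\wedge\chi_N)=\frac1\pi\operatorname{Im}\Big(\kappa\,\frac{1+q}{1-q}\Big)=\frac{\operatorname{Im}\kappa^2}{2\pi\operatorname{Re}\kappa}+O(|\kappa|\xi^{-5}).$$

Here $\operatorname{Im}\kappa^2$ is independent of $\xi$ and bounded in $N$, and $|\kappa|=O(\xi^2)$. Hence

$$\rho_N(\xi)=O(\xi^{-3/2})\quad\text{for }\xi\ge\xi_1,\text{ uniformly in large }N. \tag{17}$$

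In the limit $\kappa^2=4\xi^3+2t\xi+2H$, which gives the second formula in (8).

On the negative axis put $\xi=-a$ and $\omega=\frac45a^{5/2}+ta^{1/2}+Ha^{-1/2}+\frac\pi4$. Evaluating $\Psi_{-2}$ at $\arg\xi=-\pi$ and $\Psi_2$ at $\arg\xi=\pi$ gives

$$\chi\simeq\frac{e^{i\omega}}{\sqrt2}\begin{pmatrix}ia^{1/4}\\a^{-1/4}\end{pmatrix},\qquad \Psi_2\simeq\frac{e^{-i\omega}}{\sqrt2}\begin{pmatrix}-ia^{1/4}\\a^{-1/4}\end{pmatrix}. \tag{18}$$

Thus $\chi\wedge\Psi_2=i$. Since $\psi\wedge\chi=\psi\wedge\Psi_2=1$, it follows that

$$\psi=\frac{\chi-\Psi_2}{i}=\sqrt2\begin{pmatrix}a^{1/4}[\cos\omega+O(a^{-1})]\\a^{-1/4}[\sin\omega+O(a^{-1})]\end{pmatrix}. \tag{19}$$

Equation (6) now gives $\psi'\wedge\chi=2ia^{3/2}+O(a^{1/2})$, which is the first formula in (8).

Next fix a real $\xi$ and let $\eta\to+\infty$. By (16),

$$\psi(\xi)\wedge\chi(\eta)=\frac{\eta^{1/4}e^{-\theta(\eta)}}{\sqrt2}\,[\psi_2(\xi)+o(1)],\qquad
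\psi(\eta)\wedge\chi(\xi)=\frac{\eta^{1/4}e^{\theta(\eta)}}{\sqrt2}\,[\chi_2(\xi)+o(1)].$$

Consequently

$$\rho_2(\xi,\eta)-\rho(\xi)\rho(\eta)=-\mathcal K_t(\xi,\eta)\mathcal K_t(\eta,\xi)=\frac{\operatorname{Im}\psi_2(\xi)\operatorname{Im}\chi_2(\xi)+o(1)}{2\pi^2\eta^{3/2}}. \tag{20}$$

We can now prove that $\operatorname{Im}H>0$. Since $\rho\ge0$, Eq. (8) gives $\operatorname{Im}H\ge0$ for all real $t$. Suppose that equality holds at some $t$. This point is a minimum, so $y=-H'$ is real there. Moreover $\eta^{3/2}\rho(\eta)\to0$, so (20) and $\rho_2\ge0$ imply that $\operatorname{Im}\psi_2\operatorname{Im}\chi_2\ge0$ on $\mathbb R$.

By (6), the logarithmic derivative $\sigma$ of either $\psi_2$ or $\chi_2$ satisfies

$$\sigma'+\sigma^2=4\xi^3+2t\xi+2H+\frac{\sigma-y'}{\xi-y},\qquad\sigma\sim\pm2\xi^{3/2}\quad(\xi\to+\infty),$$

with the upper sign for $\psi_2$. The only coefficient that may fail to be real is $y'$. If $\operatorname{Im}y'\neq0$, taking imaginary parts in the asymptotic series gives $\operatorname{Im}\sigma\sim\mp\operatorname{Im}y'/(4\xi^{5/2})$. The arguments of $\psi_2$ and $\chi_2$ tend to zero, so they are asymptotic to $\pm\operatorname{Im}y'/(6\xi^{3/2})$. These have opposite signs, a contradiction.

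Hence $y$ and $y'$ are both real at $t$, so $y$ is real on $\mathbb R$. This contradicts (5) as $t\to+\infty$, and Theorem 2(b) is proved.

*D. The extreme particle and the lower bound.*— For large positive $\xi$ and $\eta$,

$$e^{\theta(\eta)-\theta(\xi)}\,\psi(\xi)\wedge\chi(\eta)=\tfrac12(\xi/\eta)^{1/4}(1+e_1)+\tfrac12(\eta/\xi)^{1/4}(1+e_2),$$

where $e_j=O(\xi^{-1/2}+\eta^{-1/2})$ and $\partial_\xi e_j=O(\xi^{-3/2})$. It follows that

$$e^{\theta(\eta)-\theta(\xi)}\mathcal K_t(\xi,\eta)=O\big((\xi\eta)^{-3/4}\big).$$

For $\xi/\eta\notin[\frac12,2]$ this is immediate. Otherwise it follows from the derivative bound, because the imaginary part vanishes on the diagonal. The number of points above $L$ therefore has second factorial moment $O(1/L)$. Bonferroni's inequalities and (8) give (9).

On $[-a-1,-a]^2$, Eqs. (6), (18) and (19) give $\mathcal K_t=O(\min(a^{3/2},|\xi-\eta|^{-1}))$. The number of points in this interval has mean of order $a^{3/2}$ and variance $O(a^{3/2})$. By Chebyshev's inequality $\mathcal P_t$ is almost surely nonempty, so $\xi_{\max}$ is finite. The convergence of $\max_j\xi_j$ follows from Theorem 2(a) and (17). This proves Theorem 2(c).

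By (8) and (20), $D=\operatorname{Im}\psi_2\operatorname{Im}\chi_2/(\pi\operatorname{Im}H)$. With $\omega_0=\frac45a^{5/2}+ta^{1/2}+\frac\pi4$, Eqs. (18) and (19) give

$$\operatorname{Im}\psi_2(-a)=\sqrt2\,a^{-3/4}\big[\operatorname{Im}H\cos\omega_0+O(a^{-1/2})\big],$$

$$\operatorname{Im}\chi_2(-a)=\frac{a^{-1/4}}{\sqrt2}\big[\sin\omega_0+O(a^{-1/2})\big].$$

Their product yields (11).

In particular, $\rho_2(\xi,\eta)>\rho(\xi)\rho(\eta)$ for some $\xi\ne\eta$. Choose continuous bumps $0\le f,g\le1$ with small disjoint supports around these two points. The linear statistics $X_f=\sum f(\xi_j)$ and $X_g=\sum g(\xi_j)$ then have positive covariance under $\mathcal P_t$.

Suppose that a sequence of repulsive processes converges to $\mathcal P_t$. Along it, (10) gives $\operatorname{Var}X_f\le\mathbb EX_f$, and likewise for $g$. Tightness and Chebyshev's inequality force the means to stay bounded. The statistics are thus bounded in $L^2$, so their means converge. Fatou's lemma and (10) now give $\mathbb E[X_fX_g]\le\mathbb EX_f\,\mathbb EX_g$ under $\mathcal P_t$, a contradiction.

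Finally, suppose that the gas were within total-variation distance $o(1)$ of repulsive processes along a subsequence. After the rescaling (4), these processes would still be repulsive and would converge to $\mathcal P_t$. This proves Theorem 3.

## Supplemental Material

### I. Stationary laws on the compactified state space

We prove Lemma 1. The Cayley transform $(Z+i)(Z-i)^{-1}$ identifies the Lagrangian planes spanned by $(Y,Y')$ with the group $\mathrm U(N)$. The linear equation for $Y$ induces a conjugation-invariant diffusion with smooth coefficients on this compact manifold. The Hermitian matrices form the connected open set $\det Y\ne0$, on which the generator is elliptic.

The zeros of $\det Y(x)$ are isolated; compare Ref. [18]. Indeed, $Y$ is $C^1$, $Y^\dagger Y'$ is Hermitian, and $(Y,Y')$ has rank $N$. Hence $Y'(x_0)$ maps $\ker Y(x_0)$ injectively into the orthogonal complement of $\operatorname{ran}Y(x_0)$. It follows that $\det Y(x)$ is asymptotic to a nonzero multiple of $(x-x_0)^{\dim\ker Y(x_0)}$. By Fubini's theorem, no stationary law charges the set $\det Y=0$.

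Let $m$ be a finite signed invariant measure carried by the Hermitian matrices. The evolution of $|m|$ dominates $|m|$ and has the same mass, so $|m|$ is invariant. The positive and negative parts of $m$ therefore solve the stationary Fokker–Planck equation. By elliptic regularity and Harnack's inequality, each is either zero or has an everywhere positive density. They are mutually singular, so one of them vanishes. Applied to the difference of two stationary laws, this proves uniqueness.

Now let $m$ be the conjugation-invariant signed measure with eigenvalue density $P$. By Weyl's formula, every character of $\mathrm U(N)$ is a constant times a function (13), with

$$\varphi_j=(\lambda-i)^{N-1}\Big(\frac{\lambda+i}{\lambda-i}\Big)^{n_j},\qquad n_j\in\mathbb Z.$$

Characters span a $C^\infty$-dense subspace of the smooth class functions. Averaging over conjugation then gives $\int\mathcal LF\,\mathrm dm=0$ for every smooth $F$ on $\mathrm U(N)$. The semigroup preserves smooth functions, so $m$ is invariant. It has mass one and, by the preceding paragraph, a single sign. It is therefore the stationary law.

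### II. The finite-$N$ differential system and its scaling

Let $N\ge3$, and write $\lambda\pi_n=\pi_{n+1}+\beta_n\pi_n+r_n\pi_{n-1}$. By Theorem 1, $r_n=h_n/h_{n-1}$ is finite and nonzero for real $s$. We use the standard string and Toda equations [7,11]:

$$\beta_n^2+r_n+r_{n+1}=s,\qquad r_n(\beta_n+\beta_{n-1})=n,$$

$$\partial_s\log r_n=\beta_n-\beta_{n-1},\qquad\partial_s\beta_n=r_{n+1}-r_n.$$

Put $\gamma^2=r_N$ and $\gamma_s=\partial_s\gamma$. Then $\beta_N$ and $\beta_{N-1}$ equal $N/(2\gamma^2)\pm\gamma_s/\gamma$, respectively. Eliminating $r_{N\pm1}$ gives

$$\gamma_{ss}=s\gamma-2\gamma^3-\frac{N^2}{4\gamma^3}. \tag{S1}$$

Integration by parts gives $\pi_n'=n\pi_{n-1}+r_nr_{n-1}\pi_{n-2}$. With the recurrence and the string equations, this becomes

$$\pi_N'=-r_N\pi_N+r_N(\lambda+\beta_N)\pi_{N-1},$$

$$\pi_{N-1}'=-(\lambda+\beta_{N-1})\pi_N+(\lambda^2-s+r_N)\pi_{N-1}.$$

Define

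$$F=e^{-U/2}\begin{pmatrix}\pi_N+\gamma\pi_{N-1}\\ \pi_N-\gamma\pi_{N-1}\end{pmatrix},\qquad G=e^{U/2}\begin{pmatrix}\tilde\pi_N+\gamma\tilde\pi_{N-1}\\ \tilde\pi_N-\gamma\tilde\pi_{N-1}\end{pmatrix}.$$

Then

$$F'=\begin{pmatrix}\gamma_s&-A_+\\-A_-&-\gamma_s\end{pmatrix}F,\qquad A_\pm=\frac{(\lambda\pm\gamma)^2+\gamma^2-s}{2}\pm\frac N{2\gamma}. \tag{S2}$$

The function $G$ solves the same system. Indeed, $e^{-U/2}G$ is the Cauchy transform of $e^{-U/2}F$. This transform commutes with differentiation. Here it also commutes with multiplication by quadratic polynomials, because $\pi_N$ and $\pi_{N-1}$ are orthogonal to linear functions.

We need three further facts. First,

$$F(\lambda)\wedge G(\mu)=-2\gamma h_{N-1}\,e^{[U(\mu)-U(\lambda)]/2}R_N(\lambda,\mu),\qquad R_N(\lambda,\lambda)=1.$$

Second, $F$ decays in the directions $\arg\lambda=\pm2\pi/3$. The $\tilde\pi_n$ are bounded in the closed upper half-plane, so $G$ decays in the directions $\pi$ and $\pi/3$. Third,

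$$A_+A_-=\tfrac14(\lambda^2-s)^2-N\lambda+\text{const},$$

so only its constant term can fail to be real.

Now substitute (4), write $\gamma=d(1-\varepsilon y_N/2)$, and multiply the second components by $\sqrt\varepsilon/2$. Equation (S2) becomes (14), with

$$p=\partial_ty_N,\qquad B=2d\varepsilon^{1/2}A_+,\qquad C=\tfrac12d\varepsilon^{3/2}A_-.$$

Using $d^3\varepsilon^{5/2}=2$, we obtain (15) whenever $y_N$ is bounded. Since $\mu-\lambda=d\varepsilon(\xi-\eta)$, the three facts give the form of the kernel, the four decay directions and the property of $\kappa^2$ stated in End Matter B.

It remains to prove that $(y_N,p)\to(y,y')$. We use Theorem 3.1 of Bleher and Deaño [7]. It concerns the weight $e^{-N(z^2/2-uz^3)}$ on the contour from $-\infty$ to $e^{i\pi/5}\infty$, with

$$u=u_c(1+\varepsilon^2t_0/8),\qquad u_c=3^{1/4}/18.$$

It states that, if the real number $t_0$ is not a pole of $y$, the $N$th recurrence coefficient is $\sqrt3\,[1-\varepsilon y(t_0)+O(\varepsilon^2)]$.

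The substitution $\lambda=\sqrt s-(N/(2\sqrt s))^{1/2}z$ maps our weight and contour to theirs, with $u=u_c(3d^2/s)^{3/4}$. This corresponds to $t=t_0+O(\varepsilon^2)$. Hence $(1-r_N/d^2)/\varepsilon\to y(t_0)$ for every real $t_0$.

These functions of $t_0$ are continuous. By Baire's theorem they are uniformly bounded on some interval, and on that interval we choose the root $\gamma$ near $d$. Equation (S1) reads

$$\partial_t^2y_N=6y_N^2+t+O(\varepsilon),$$

which is a regular perturbation of Painlevé I for bounded $y_N$ and $t$. Thus $y_N$ is bounded in $C^2$ on a smaller interval, and converges there to $y$ in $C^1$. Since $y$ has no real poles, continuous dependence on initial data extends this convergence to every compact interval.

### III. Decaying solutions

We prove Lemma 2. The slope $m=\Psi_1/\Psi_2$ of a solution obeys $m'=-C(m-m_+)(m-m_-)$. Therefore

$$z'=2\kappa z+\frac{(z-1)(zm_+'-m_-')}{m_+-m_-},\qquad \frac{\Psi_2'}{\Psi_2}=-\kappa\,\frac{1+z}{1-z}. \tag{S3}$$

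At a point where $|z|=2\delta/c\le c/5$, the first equation gives

$$\frac{\mathrm d|z|}{\mathrm d\varrho}\ge2c|\kappa||z|-2\delta|\kappa|>0.$$

Since $\delta$ is nonincreasing, the tube $|z|\le2\delta/c$ is invariant as $\varrho$ decreases. Take solutions with $z=0$ at $\varrho=n$, and let $n\to\infty$ along a subsequence. This gives a solution that stays in the tube on the whole ray.

For any such solution, the second equation in (S3) gives $\mathrm d\log|\Psi_2|/\mathrm d\varrho\le-c|\kappa|/2$. Here $|\kappa|$ is bounded below and $m$ grows at most polynomially, so the solution decays. Two decaying solutions are proportional, because their Wronskian is constant. This proves (i).

The equation for $1/z$ is the first equation in (S3) with $\kappa$ replaced by $-\kappa$ and $m_\pm$ interchanged. The same boundary estimate proves (ii).

For (iii), normalize the decaying solutions to unit vectors at $\varrho_0$. Every subsequential limit solves the limiting system and stays in its tube. By (i) it is the decaying solution.

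### IV. The Airy and sine limits

We prove Theorem 2(d). As in End Matter B, locally uniform convergence of the kernels suffices. The normalized product $\psi(\xi)\wedge\chi(\eta)/(\psi\wedge\chi)$ is unchanged by constant linear transformations of $\Psi$.

Put $y_0=b$ for $t<0$ and $y_0=-ib$ for $t>0$, so that $t=-6y_0^2$. By (5) and Cauchy's estimate, $y=y_0+O(b^{-4})$ and $y'=O(b^{-1})$. The off-diagonal entries of (6) are

$$B=2(\xi-y_0)(\xi+2y_0)+2(y-y_0)(\xi+y+y_0),\qquad C=2(\xi-y). \tag{S4}$$

*Confined side.*— Let $t\to-\infty$. Put $\xi=-2b+\alpha\zeta$ with $\alpha=(6b)^{-2/3}$, and multiply the first component by $-6b\alpha$. With $g=1-\alpha\zeta/(3b)$, the system in $\zeta$ has

$$p=o(1),\qquad B=\zeta g+o(1)(1+|\zeta|),\qquad C=g+o(1).$$

Its limit is the Airy equation for the second component.

In narrow sectors around $\arg\zeta=\pi/4$ and $\arg\zeta=-2\pi/3$, $|g|$ is bounded below. For $|\zeta|\ge1$ there, up to the sign of the root,

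$$\kappa=\zeta^{1/2}g\,(1+o(1)),\qquad m_\pm=\pm\zeta^{1/2}(1+o(1)).$$

On the two rays, $\arg(\zeta^{3/2}g)$ lies in $[-3\pi/8,3\pi/8]$ and $[-\pi,-2\pi/3]$, respectively. Lemma 2 therefore applies, with $c=1/3$ and $\delta$ a constant multiple of $\varrho^{-3/2}$.

By (16), $\psi$ decays along the first ray and $\chi$ along the second. After normalization, part (iii) gives $\psi_2\to\operatorname{Ai}$ and $\chi_2\to-\pi(\operatorname{Bi}+i\operatorname{Ai})$, and the first components tend to their derivatives. The rescaled kernel (7) thus tends to

$$\frac{\operatorname{Ai}(\zeta)\operatorname{Ai}'(\zeta')-\operatorname{Ai}'(\zeta)\operatorname{Ai}(\zeta')}{\zeta-\zeta'}.$$

*Flowing side.*— Let $t\to+\infty$. We use the full rays $\arg\xi=0$ for $\chi$ and $\arg\xi=2\pi/5$ for $\psi$. On them, the distances from $\xi$ to $-ib$ and $2ib$ are comparable to $b+|\xi|$. By (S4),

$$\kappa=2(\xi+ib)(\xi-2ib)^{1/2}(1+o(1)),\qquad m_\pm=\pm(\xi-2ib)^{1/2}(1+o(1)).$$

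Up to $o(1)$, $\arg(e^{i\vartheta}\kappa)$ lies in $[-\pi/4,\pi/4]$ on the first ray and in $[11\pi/20,11\pi/10]$ on the second. Lemma 2 applies with $\varrho_0=0$, $c=1/7$ and a constant $\delta=O(b^{-5/2})$. We use the root $\kappa$ on the first ray and $-\kappa$ on the second.

Divide the first component by $b^{1/2}$. On the scale $\xi=O(b^{-3/2})$, the system tends to one with constant coefficients. By part (i), $\psi(0)$ and $\chi(0)$ align with the eigenvectors belonging to $\kappa(0)$ and $-\kappa(0)$, where $\kappa(0)\sim2b^{3/2}(1+i)$. With $(\xi,\eta)=\pi(\zeta,\zeta')/(2b^{3/2})$ we obtain

$$\psi(\xi)\wedge\chi(\eta)\to e^{\pi(1+i)(\zeta-\zeta')}.$$

The factor $e^{\pi(\zeta-\zeta')}$ cancels in determinants, leaving the kernel $\sin\pi(\zeta-\zeta')/[\pi(\zeta-\zeta')]$. This completes the proof of Theorem 2.
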